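\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\step}[2]{\par\medskip\noindent\textsc{Step #1.} \emph{#2}\par\smallskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}

\title{Almost Global Asymptotic Stability of Cascade Systems\\
without Hyperbolicity of the Outer Subsystem}
\author{Claude}
\date{Autonomous unpublished manuscript}

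\begin{document}
\maketitle

\begin{abstract}
We study $C^2$ cascades whose inner subsystem and unforced outer subsystem are almost globally asymptotically stable, the inner equilibrium being hyperbolic with decay rate $\omega$. We prove that such a cascade is almost globally asymptotically stable if and only if almost every trajectory is bounded and Lyapunov regular in the outer variable. When trajectories are bounded, we also give a compositional criterion: it suffices that no internally chain recurrent continuum of the unforced outer subsystem has Sacker--Sell spectrum covering $(-\omega,0)$. Whereas the theorem of Welde, Kvalheim, and Kumar requires all chain recurrent points to be hyperbolic equilibria, this criterion allows arbitrarily degenerate equilibria and periodic orbits, as well as chaotic hyperbolic sets, at every rate $\omega$. It extends to upper triangular systems. The interval $(-\omega,0)$ cannot be lengthened: we exhibit an analytic family of cascades, with outer subsystem on a torus, that is almost globally asymptotically stable exactly when the criterion holds.
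\end{abstract}

\section{Introduction}

This paper concerns the cascade
\begin{equation}\label{cascade}
\dot x=f(x,y),\qquad \dot y=g(y).
\end{equation}
The states lie in smooth, connected, complete Riemannian manifolds $X$ and $Y$ without boundary, $d=\dim X$, and $f$ and $g$ are of class $C^2$ throughout. Given an equilibrium $0_Y$ of the \emph{inner subsystem} $\dot y=g(y)$, the \emph{unforced outer subsystem} is
\begin{equation}\label{unforced}
\dot x=f_0(x):=f(x,0_Y).
\end{equation}

On the state spaces of geometric control, topology usually rules out global asymptotic stability, so each loop of a cascaded design converges only from almost every initial condition. We ask when the interconnection has the same property. The difficulty is that the transient of $y$ might steer a set of positive measure toward the null set on which \eqref{unforced} fails to converge.

\subsection{Prior Work on Cascade Stability}

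A cascade of globally asymptotically stable subsystems is globally asymptotically stable when its trajectories are bounded \cite{Seibert,Sepulchre}. In the almost global setting, Angeli \cite{Angeli} obtained a cascade theorem from almost global input to state stability. Angeli and Praly \cite{AngeliPraly} gave conditions for that property in gradient-like systems whose undesired equilibria are isolated and exponentially unstable.

The closest result, and our starting point, is due to Welde, Kvalheim, and Kumar \cite[Thm.~1]{WKK}. They assume that both subsystems are almost globally asymptotically stable, that $0_Y$ is hyperbolic, that trajectories with $y$ in the basin of $0_Y$ are bounded, and that \emph{every chain recurrent point of \eqref{unforced} is a hyperbolic equilibrium}. They conclude that the cascade is almost globally asymptotically stable. They also note that isolated equilibria with an eigenvalue of positive real part may be allowed \cite[Rem.~2]{WKK}. In both versions, exponential instability confines the exceptional trajectories to manifolds of positive codimension. Nonautonomous saddle avoidance theorems \cite{Musat} rest on the same mechanism. Other recent work treats degenerate saddles of autonomous gradient flows \cite{Achour}, attractor lattices of skew products \cite{Kalies}, and an operator characterization of almost global attractivity for a single system \cite{Lorenzetti}.

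We use no exponential instability. Instead, we show that a set of forced trajectories of positive measure is shadowed by a set of unforced trajectories of positive measure, provided the linearizations satisfy a weak dichotomy estimate. The tools have a long history. Shadowing of individual trajectories under exponentially small errors is studied in \cite{Hirsch,BenaimHirsch}, and shadowing and conjugacy under general dichotomies in \cite{Backes,Reinfelds}. That Lyapunov regularity yields nonuniform dichotomies is classical \cite{BarreiraValls}. Our measure comparison is a relative of Pesin's absolute continuity theorem \cite{Pesin}, and its proof adapts the idea of the Bowen--Ruelle volume lemma \cite{BowenRuelle} to shrinking tubes. To our knowledge, the resulting characterization, the spectral criterion for cascades, and the example showing its sharpness are new.

\subsection{Motivating Example}

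Let a damped pendulum drive a gradient system on $\mathbb T^2$:
\begin{equation}\label{example}
\dot\theta=-\begin{bmatrix}2&-1\\-1&2\end{bmatrix}\nabla V(\theta)+h(\theta,\phi,\dot\phi),
\qquad \ddot\phi=-\sin\phi-\dot\phi .
\end{equation}
Here $V(\theta)=\sin\theta_1+\sin\theta_2-\sin(\theta_1+\theta_2)$, and $h$ is any $C^2$ map with $h(\theta,0,0)=0$. The potential has three critical points, fewer than any Morse function on the torus: a minimum, a maximum, and a monkey saddle. The unforced linearization at the saddle is zero, so neither \cite[Thm.~1, Rem.~2]{WKK} nor \cite{AngeliPraly} applies. We will see that \eqref{example} is nevertheless almost globally asymptotically stable for every $h$.

Sec.~\ref{sec:main} proves the characterization and the spectral criterion, both for a hyperbolic inner equilibrium. Sec.~\ref{sec:hyp} verifies their hypotheses for several classes of systems and shows what fails without them. Sec.~\ref{sec:app} treats \eqref{example}, and Secs.~\ref{sec:disc} and~\ref{sec:concl} discuss the scope of the results. The appendices contain two linear estimates and the analysis of the counterexample.

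\section{Almost Global Asymptotic Stability}\label{sec:main}

We first fix terminology. Trajectories are forward trajectories starting at time $0$, and $\Theta^t$ is the local flow of \eqref{unforced}.

\begin{definition}
An equilibrium $p$ is \emph{almost globally asymptotically stable} (AGAS) if it is asymptotically stable and its basin $\B(p)$ has full measure. The basin is then open and dense, so this agrees with \cite[Def.~3]{WKK}. The \emph{decay rate} of an asymptotically stable hyperbolic equilibrium is minus the largest real part of an eigenvalue of its linearization.
\end{definition}

Unless stated otherwise, $0_Y$ is asymptotically stable and hyperbolic with decay rate $\omega>0$. If $y(0)\in\B(0_Y)$, then for every compact $\Omega\subseteq X$,
\begin{equation}\label{decay}
\|f(\cdot,y(t))-f_0\|_{C^1(\Omega)}=O(e^{-\alpha t})\qquad\text{for all }\alpha<\omega .
\end{equation}

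For a time-varying vector field on $X$, let $\Phi^{(t,s)}$ be the solution map from time $s$ to time $t$. Along a bounded trajectory $x(t)$, write $U(t,s)=D\Phi^{(t,s)}(x(s))$ for $t,s\ge0$. For a trajectory of the cascade, we always use the field $f(\cdot,y(t))$. Thus $U$ is the linearization in the outer variable only.

\begin{definition}
For nonzero $e\in T_{x(0)}X$, let $\chi(e)=\limsup_{t\to\infty}t^{-1}\log|U(t,0)e|$. Lyapunov's \emph{irregularity coefficient} of the trajectory is
\[
\sigma=\inf_{\text{bases }(e_i)}\ \sum_{i=1}^d\chi(e_i)-\liminf_{t\to\infty}\frac1t\log|\det U(t,0)| .
\]
Hadamard's inequality gives $\sigma\ge0$. The trajectory is \emph{regular} if $\sigma=0$.
\end{definition}

\begin{definition}
A projection $P$ of $T_{x(0)}X$ defines, for integers $k,j\ge0$, the \emph{Green function}
\[
G(k,j)=\begin{cases}U(k,0)\,P\,U(0,j),&k\ge j,\\ -U(k,0)\,(I-P)\,U(0,j),&k<j.\end{cases}
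\]
The trajectory is \emph{$\omega$-split} if there are $P$ and positive constants $C,\gamma,\beta$ such that
\begin{equation}\label{green}
\|G(k,j)\|\le Ce^{-\gamma k+\beta j}\ \text{ for all }k,j\ge0,\qquad \beta<\min\{2\gamma,\omega\}.
\end{equation}
\end{definition}

\begin{definition}
A \emph{recurrent continuum} is a nonempty, compact, connected, $\Theta$-invariant set $\Lambda$ that is internally chain recurrent. The last condition means that for all $x\in\Lambda$ and $\varepsilon,T>0$, there are points $x=x_0,\dots,x_n=x$ in $\Lambda$, with $n\ge1$, and times $t_i>T$ such that $\dist(\Theta^{t_i}(x_{i-1}),x_i)<\varepsilon$.

A number $c$ is a \emph{gap} of $\Lambda$ if there are a continuous $D\Theta$-invariant splitting $TX|_\Lambda=E\oplus F$ and constants $C,\eta>0$ with
\[
\|D\Theta^t|_E\|\le Ce^{(c-\eta)t},\qquad \|D\Theta^{-t}|_F\|\le Ce^{-(c+\eta)t}\qquad(t\ge0).
\]
Either summand may be zero. The real numbers that are not gaps form the \emph{Sacker--Sell spectrum} of $\Lambda$ \cite{SackerSell}. We say that \eqref{unforced} satisfies the \emph{gap condition at rate $\omega$} if each recurrent continuum has a gap in $(-\omega,0)$. The gap may depend on the continuum.
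\end{definition}

We use two known facts.

\begin{fact}[\cite{Conley,MST}]\label{limitset}
The limit set of a bounded trajectory of \eqref{cascade} starting in $X\times\B(0_Y)$ is $\Lambda\times\{0_Y\}$ for some recurrent continuum $\Lambda$.
\end{fact}

\begin{fact}[\cite{Vidyasagar,Seibert}]\label{local}
If $0_X$ and $0_Y$ are asymptotically stable for \eqref{unforced} and the inner subsystem respectively, then $(0_X,0_Y)$ is asymptotically stable for \eqref{cascade}.
\end{fact}

The next two lemmas supply $\omega$-split trajectories. They are versions of standard linear estimates, proved in Appendix~A in the form we need.

\begin{lemma}\label{lem:regular}
A bounded trajectory of \eqref{cascade} starting in $X\times\B(0_Y)$ with $\sigma<\omega/2$ is $\omega$-split.
\end{lemma}

\begin{lemma}\label{lem:gap}
Consider a bounded trajectory of \eqref{cascade} with limit set $\Lambda\times\{0_Y\}$. If $\Lambda$ has a gap in $(-\omega,0)$, the trajectory is $\omega$-split. If $\Lambda$ is a single point, the trajectory is regular.
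\end{lemma}

Our main tool is the following proposition, proved at the end of this section.

\begin{proposition}[Transfer of Positive Measure]\label{transfer}
Let $f_1,f_2$ be time-varying vector fields on $X$ with solution maps $\Phi_1,\Phi_2$. Suppose that, for every compact $\Omega\subseteq X$, both fields and their first two $x$-derivatives are continuous and bounded on $[0,\infty)\times\Omega$, and
\[
\|f_1(t,\cdot)-f_2(t,\cdot)\|_{C^1(\Omega)}=O(e^{-\alpha t})\qquad\text{for all }\alpha<\omega .
\]
Let $N\subseteq X$ be a measurable set of positive measure whose $f_1$-trajectories are bounded and $\omega$-split. Then there are an integer $m\ge0$ and a compact set $Z\subseteq X$ of positive measure such that, for each $z\in Z$, some $x\in N$ satisfies
\[
\dist\big(\Phi_2^{(k,m)}(z),\Phi_1^{(k,0)}(x)\big)\to0\quad\text{as }k\to\infty\text{ through the integers.}
\]
\end{proposition}

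\subsection{Main Results}

\begin{theorem}[Characterization of Almost Global Asymptotic Stability]\label{thm:char}
Suppose $0_X$ is AGAS for \eqref{unforced}, and $0_Y$ is AGAS for the inner subsystem and hyperbolic with decay rate $\omega$. Then the following are equivalent:
\begin{itemize}
\item[(a)] $(0_X,0_Y)$ is AGAS for the cascade \eqref{cascade};
\item[(b)] almost every trajectory of the cascade is bounded and regular;
\item[(c)] almost every trajectory of the cascade is bounded and has $\sigma<\omega/2$;
\item[(d)] almost every trajectory of the cascade is bounded and $\omega$-split.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:gap} gives (a)$\Rightarrow$(b), the implication (b)$\Rightarrow$(c) is trivial, and Lemma~\ref{lem:regular} gives (c)$\Rightarrow$(d). By Fact~\ref{local}, $(0_X,0_Y)$ is asymptotically stable, so its basin $\B$ is open. Two steps remain.

\step{1}{Fix $y_0\in\B(0_Y)$. If the trajectory from $(x_0,y_0)$ is bounded and $\omega$-split for almost every $x_0$, then $(x_0,y_0)\in\B$ for almost every $x_0$.}

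Otherwise there is a measurable set $N$ of positive measure such that, for $x_0\in N$, the trajectory from $(x_0,y_0)$ is bounded, $\omega$-split, and outside $\B$. By \eqref{decay}, Proposition~\ref{transfer} applies with $f_1=f(\cdot,y(t))$ and $f_2=f_0$. The resulting set $Z$ has positive measure, so it contains a point $z\in\B(0_X)$. Since $\Theta^{k-m}(z)\to0_X$, some trajectory starting in $N\times\{y_0\}$ satisfies $(x(k),y(k))\to(0_X,0_Y)$. It therefore lies in $\B$, a contradiction.

\step{2}{Statement (d) implies (a).}

By Fubini's theorem, Step~1 applies to almost every $y_0\in Y$. Thus almost every slice of the closed set $(X\times Y)\setminus\B$ is null, and so is the set itself.
\end{proof}

We next replace regularity by a condition on the unforced outer subsystem alone.

\begin{theorem}[Compositional Criterion]\label{thm:gap}
Suppose that $0_Y$ is AGAS for the inner subsystem and hyperbolic with decay rate $\omega$, that \eqref{unforced} satisfies the gap condition at rate $\omega$, and that all trajectories starting in $X\times\B(0_Y)$ are bounded. Then an equilibrium $(0_X,0_Y)$ is AGAS for the cascade if and only if $0_X$ is AGAS for \eqref{unforced}.

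In that case, for \emph{every} $y_0\in\B(0_Y)$, the trajectory from $(x_0,y_0)$ converges to $(0_X,0_Y)$ for almost every $x_0$. If moreover $0_X$ is hyperbolic, then $(0_X,0_Y)$ is locally exponentially stable.
\end{theorem}

\begin{proof}
By Fact~\ref{limitset} and Lemma~\ref{lem:gap}, all trajectories starting in $X\times\B(0_Y)$ are $\omega$-split. This includes those of \eqref{unforced}, for which $y\equiv0_Y$.

\step{1}{If $0_X$ is AGAS, the stated conclusions hold for the cascade.}

Theorem~\ref{thm:char} shows that the cascade is AGAS, and Step~1 of its proof gives the claim for every $y_0$. The linearization at $(0_X,0_Y)$ is block triangular, so it is Hurwitz when $0_X$ is hyperbolic.

\step{2}{If the cascade is AGAS, so is $0_X$.}

Restricting to the invariant set $X\times\{0_Y\}$ shows that $0_X$ is asymptotically stable. Call $y\in Y$ \emph{good} if $(x,y)$ is in the basin of the cascade for almost every $x$. Almost every $y$ is good, and the time-$m$ maps of the inner subsystem are diffeomorphisms of $\B(0_Y)$ onto their images. Hence some inner trajectory in $\B(0_Y)$ has $y(m)$ good for every integer $m\ge0$.

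Suppose $N=X\setminus\B(0_X)$ has positive measure. Apply Proposition~\ref{transfer} with $f_1=f_0$ and $f_2=f(\cdot,y(t))$. As $y(m)$ is good, $(z,y(m))$ is in the basin of the cascade for some $z\in Z$. Then $\Theta^k(x)\to0_X$ for some $x\in N$, which is impossible.
\end{proof}

\begin{remark}\label{rem:contains}
The spectrum of an equilibrium is finite, being the set of real parts of its eigenvalues. If the chain recurrent set of \eqref{unforced} is a totally disconnected set of equilibria, then each recurrent continuum is a point, and the gap condition holds at every rate. For $C^2$ systems, Theorem~\ref{thm:gap} thus contains \cite[Thm.~1, Rem.~2]{WKK}. In the case of isolated equilibria, it yields almost global asymptotic stability with no condition on the outer eigenvalues.
\end{remark}

\begin{corollary}[Upper Triangular System]
Consider a $C^2$ system $\dot x_i=f_i(x_i,\dots,x_n)$, $i=1,\dots,n$, all of whose trajectories are bounded. Suppose that
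\begin{itemize}
\item[(i)] each $0_i$ is AGAS for the unforced system $\dot x_i=f_i(x_i,0_{i+1},\dots,0_n)$;
\item[(ii)] for $i\ge2$, the equilibrium $0_i$ is hyperbolic with decay rate $\omega_i$;
\item[(iii)] for $i<n$, the $i$th unforced system satisfies the gap condition at rate $\min_{j>i}\omega_j$.
\end{itemize}
Then $(0_1,\dots,0_n)$ is AGAS. It is locally exponentially stable if $0_1$ is also hyperbolic.
\end{corollary}

\begin{proof}
Use downward induction on $i$. If the system for $(x_{i+1},\dots,x_n)$ is AGAS, its block triangular linearization shows that its equilibrium is hyperbolic with decay rate $\min_{j>i}\omega_j$. Theorem~\ref{thm:gap} then applies with outer variable $x_i$.
\end{proof}

\subsection{Transfer of Positive Measure}

\begin{proof}[Proof of Proposition~\ref{transfer}]
For $x\in N$, write $x_k=\Phi_1^{(k,0)}(x)$ and $A_k=U(k+1,k)$. We compare the volumes of the tubes
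\[
\T^i_n(x,R)=\big\{z\in X:\ \dist\big(\Phi_i^{(k,m)}(z),x_k\big)\le Re^{-\gamma k}\text{ for }k=m,\dots,n\big\},\qquad i=1,2,
\]
where $\gamma$ and $m$ are chosen below. Both tubes are centered on the same $f_1$-trajectory.

\step{1}{All constants can be chosen uniformly on a compact set $K\subseteq N$ of positive measure.}

Increasing $C$ and $\beta$ or decreasing $\gamma$ weakens the bound in \eqref{green}, so these constants may be taken rational. Fix such constants and a closed ball $\Omega$ of integer radius about a base point. The points whose $f_1$-trajectories stay in $\Omega$ and satisfy \eqref{green} form a compact set. Indeed, $\|P\|=\|G(0,0)\|\le C$, so along a convergent sequence of such points a subsequence of the projections converges, and each inequality passes to the limit. Countably many of these sets cover $N$. Hence $N$ contains a compact set $K$ of positive measure with common $\Omega,C,\gamma,\beta$.

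Fix $\alpha\in(\beta,\omega)$. Take $\rho>0$ smaller than the injectivity radius on $\Omega$, and so small that $\exp_p$ has Jacobian in $[1/2,2]$ on the $\rho$-ball for all $p\in\Omega$. After shrinking $\rho$, there are $m_0$ and $C_1$ such that, for $x\in K$, $k\ge m_0$, and $|v|\le\rho$, the maps
\[
\exp_{x_{k+1}}^{-1}\circ\,\Phi_i^{(k+1,k)}\circ\exp_{x_k}(v)=A_kv+\varphi^i_k(v)
\]
are defined and satisfy
\begin{equation}\label{remainder}
|\varphi^i_k(v)|\le C_1(e^{-\alpha k}+|v|^2),\qquad \|D\varphi^i_k(v)\|\le C_1(e^{-\alpha k}+|v|).
\end{equation}
For $i=1$ this is Taylor's theorem, since the time-one maps are uniformly bounded in $C^2$. The case $i=2$ follows because Gr\"onwall's inequality, applied to the equations and their linearizations, shows that the two time-one maps are $O(e^{-\alpha k})$ apart in $C^1$. Set
\[
\delta_j=9CC_1e^{\beta}\big(e^{(\beta-\alpha)j}+e^{(\beta-2\gamma)j}\big).
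\]
This sequence is summable. Fix $m\ge m_0$ with $3e^{-\gamma m}\le\rho$ and $\sum_{j\ge m}\delta_j\le1/2$.

\step{2}{For all $x\in K$ and $n>m$, we have $\vol\T^1_n(x,2)\le4\cdot20^d\vol\T^2_n(x,1)$.}

Fix $x,n,i$ and omit the superscript of $\varphi^i_k$. Equip $\bigoplus_{k=m}^nT_{x_k}X$ with the norm $\|v\|=\max_ke^{\gamma k}|v_k|$. For $\|v\|<3$, define the Lyapunov--Perron operator
\[
\N(v)_k=\sum_{j=m}^{n-1}G(k,j+1)\varphi_j(v_j).
\]
Its derivative $M=D\N(v)$ has blocks $M_{kj}=G(k,j+1)D\varphi_j(v_j)$ for $j<n$, and $M_{kn}=0$. From \eqref{green} and \eqref{remainder},
\begin{equation}\label{blocks}
e^{\gamma k}|G(k,j+1)\varphi_j(v_j)|\le\delta_j,\qquad e^{\gamma(k-j)}\|M_{kj}\|\le\delta_j .
\end{equation}
Thus $\|\N(v)\|\le1/2$ and $\|M\|\le1/2$. The difference $G(k+1,j+1)-A_kG(k,j+1)$ equals $I$ if $j=k$ and vanishes otherwise, so
\begin{equation}\label{identity}
\N(v)_{k+1}-A_k\N(v)_k=\varphi_k(v_k)\qquad(m\le k<n).
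\end{equation}
Call $v$ a \emph{nonlinear orbit} if $v_{k+1}=A_kv_k+\varphi_k(v_k)$ for these $k$, and a \emph{linear orbit} if $v_{k+1}=A_kv_k$. By \eqref{identity}, $v$ is a nonlinear orbit exactly when $v-\N(v)$ is a linear orbit.

Let $\mathcal O(R)$ and $\mathcal L(R)$ be the sets of first entries $v_m$ of nonlinear and linear orbits, respectively, with $\|v\|\le R$. For $R\le 2$ we have $\T^i_n(x,R)=\exp_{x_m}\mathcal O(R)$, while $\mathcal L(R)=R\,\mathcal L(1)$ does not depend on $i$. On the open set of first entries of nonlinear orbits with $\|v\|<3$, define the $C^1$ map
\[
J(v_m)=v_m-\N(v)_m .
\]
It is injective, because $I-\N$ is injective and a linear orbit is determined by its first entry. Moreover,
\begin{equation}\label{inclusions}
J(\mathcal O(2))\subseteq\mathcal L(5/2),\qquad J(\mathcal O(1))\supseteq\mathcal L(1/2).
\end{equation}
The first inclusion follows from $\|\N(v)\|\le1/2$. For the second, if $w$ is a linear orbit with $\|w\|\le1/2$, then $v\mapsto w+\N(v)$ is a contraction of the closed unit ball, and its fixed point is the required nonlinear orbit.

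To bound the Jacobian of $J$, define
\[
\Delta_0w=\big(w_m,(w_{k+1}-A_kw_k)_{m\le k<n}\big),
\]
and define $\Delta_1$ likewise with $A_k+D\varphi_k(v_k)$ in place of $A_k$. Both operators are block triangular with identity diagonal blocks. Differentiating \eqref{identity} shows that $\Delta_0(I-M)\Delta_1^{-1}$ changes only the first entry of its argument, and that it sends $(\xi,0,\dots,0)$ to $(DJ(v_m)\xi,0,\dots,0)$. Therefore
\[
\det DJ(v_m)=\det(I-M).
\]
The exponential weights in \eqref{blocks} cancel in each cyclic product of blocks, so
\[
|\tr M^p|\le d\sum_{j_1,\dots,j_p}\delta_{j_1}\cdots\delta_{j_p}\le d\,2^{-p}.
\]
The series $\log\det(I-M)=-\sum_{p\ge1}p^{-1}\tr M^p$ now gives $2^{-d}\le\det DJ\le2^d$, independently of $n$. By \eqref{inclusions} and change of variables,
\[
\vol\mathcal O(2)\le5^d\vol\mathcal L(1),\qquad \vol\mathcal O(1)\ge4^{-d}\vol\mathcal L(1).
\]
Use the first inequality for $i=1$ and the second for $i=2$. The Jacobian of $\exp_{x_m}$ costs at most a further factor $4$.

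\step{3}{The points whose $f_2$-trajectories shadow a trajectory from $K$ have positive measure.}

For $n>m$, give $K$ the continuous metric $\max_{m\le k\le n}e^{\gamma k}\dist(x_k,x'_k)$. Choose a maximal subset $\{x^l\}$ with pairwise distances greater than $2$; it is finite by compactness. The tubes $\T^1_n(x^l,2)$ cover $\Phi_1^{(m,0)}(K)$, and the tubes $\T^2_n(x^l,1)$ are disjoint. With $Z_n=\bigcup_{x\in K}\T^2_n(x,1)$, Step~2 yields
\[
0<\vol\Phi_1^{(m,0)}(K)\le4\cdot20^d\vol Z_n .
\]
The sets $\{(x,z):x\in K,\ z\in\T^2_n(x,1)\}$ are compact and decrease with $n$. Hence the $Z_n$ are compact and decreasing, and $Z=\bigcap_nZ_n$ has positive measure. For $z\in Z$, the nonempty compact sets $\{x\in K:z\in\T^2_n(x,1)\}$ decrease, so they have a common point $x$. For this point, $\dist(\Phi_2^{(k,m)}(z),x_k)\le e^{-\gamma k}$ for all $k\ge m$.
\end{proof}

\section{Hypotheses of the Main Results}\label{sec:hyp}

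Boundedness of trajectories in $X\times\B(0_Y)$ is automatic for compact $X$. Otherwise it can be checked by the growth conditions of \cite[Thm.~2]{WKK}, which involve no hyperbolicity of the outer subsystem. We concentrate on the other hypotheses.

\subsection{Systems with Spectral Gaps}

\begin{proposition}\label{prop:classes}
The gap condition holds at rate $\omega$ if each recurrent continuum $\Lambda$ is of one of the following types:
\begin{itemize}
\item[(i)] an equilibrium or a periodic orbit, hyperbolic or not;
\item[(ii)] a hyperbolic set, or a subset of a normally hyperbolic manifold of equilibria;
\item[(iii)] a set on which $\|D\Theta^{-t}\|\le Ce^{\ell t}$ for all $t\ge0$, for some $C$ and some $\ell<\omega$.
\end{itemize}
\end{proposition}

\begin{proof}
In case (i) the spectrum is the finite set of real parts of the eigenvalues or Floquet exponents. In case (ii), let $E$ be the stable bundle. Let $F$ be the sum of the unstable bundle with the flow direction or with the tangent bundle of the manifold of equilibria, respectively. Then $E$ contracts exponentially and $D\Theta^{-t}|_F$ is bounded for $t\ge0$, so every $c<0$ close to $0$ is a gap. In case (iii), every $c<-\ell$ is a gap with $E=0$.
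\end{proof}

Types (i) and (ii) place no restriction on $\omega$. Type (iii) allows arbitrary dynamics on $\Lambda$, and holds if $\langle\nabla_vf_0,v\rangle\ge-\ell|v|^2$ for all $v\in TX|_\Lambda$.

\subsection{Analytic Gradient and Mechanical Systems}

In \cite[Rem.~4]{WKK}, gradient and dissipative mechanical systems are covered when the potential is Morse. For analytic potentials, Theorem~\ref{thm:char} allows critical points that are neither nondegenerate nor isolated.

\begin{corollary}[Analytic Potentials]\label{cor:analytic}
Let $(Q,\kappa)$ be a real analytic Riemannian manifold and $V:Q\to\R$ a real analytic function. Suppose \eqref{unforced} is
\[
\dot q=-\grad V\ \text{ on }Q,\qquad\text{or}\qquad \nabla_{\dot q}\dot q=-\grad V-\nu\dot q\ \text{ on }TQ,
\]
where $\nu$ is a smooth field of symmetric positive definite endomorphisms. If $0_X$ and $0_Y$ are AGAS for the subsystems, $0_Y$ is hyperbolic, and almost every trajectory of the cascade is bounded, then $(0_X,0_Y)$ is AGAS.
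\end{corollary}

\begin{proof}
By Lemma~\ref{lem:gap} and Theorem~\ref{thm:char}, it suffices to show that each bounded trajectory in $X\times\B(0_Y)$ converges. We recall the argument of \cite{HuangTakac,Chill}. Below, $c$ and $C$ denote positive constants that may change from line to line.

In the gradient case, put $W=V$ and $r=|dV|$. In the mechanical case, put $W=V+\frac12|\dot q|^2+\varepsilon\,dV(\dot q)$ and $r=|dV|+|\dot q|$, so that
\[
dW(f_0)=-\kappa(\nu\dot q,\dot q)+\varepsilon\big(\operatorname{Hess}V(\dot q,\dot q)-|dV|^2-dV(\nu\dot q)\big).
\]
Fix a compact set containing $x(t)$ for all $t\ge0$, and take $\varepsilon>0$ small. In both cases $W$ is analytic, and on this set $dW(f_0)\le-cr^2$ and $|dW|+|f_0|\le Cr$.

Fix $\alpha\in(0,\omega)$. By \eqref{decay}, for large $B$ the function $H(t)=W(x(t))+Be^{-2\alpha t}$ satisfies $\dot H\le-c(r+e^{-\alpha t})^2$. Subtracting a constant from $W$, we may assume $H\downarrow0$. The \L ojasiewicz inequality \cite{Lojasiewicz} states that near each zero of an analytic function $W$, one has $|W|^{\vartheta}\le C|dW|$ for some $\vartheta\in[1/2,1)$. By compactness, a single such inequality holds at $x(t)$ for all large $t$. Then $H^\vartheta\le C(r+e^{-\alpha t})$, and
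\[
|\dot x|\le C(r+e^{-\alpha t})\le-C\,\tfrac{d}{dt}H^{1-\vartheta}.
\]
Thus $x(t)$ has finite length and converges.
\end{proof}

\subsection{Sharpness}

One might hope that exponential convergence of $y$ makes the gap condition unnecessary. The next theorem, proved in Appendix~B, shows otherwise. It also shows that $(-\omega,0)$ cannot be replaced by $(-\omega-\varepsilon,0)$ for any $\varepsilon>0$.

\begin{theorem}[An Exact Threshold]\label{thm:sharp}
Let $X$ be the torus $\R^2/\big(\mathbb Z(\pi,\pi)+\mathbb Z(\pi,-\pi)\big)$ and let $Y=\R$. For $\omega>0$, consider
\begin{equation}\label{counter}
\begin{aligned}
\dot a&=\sin a\,(\cos b+2\sin a)(1-\cos a\cos b)+y,\\
\dot b&=-\sin b\,\cos a\,(1+\cos a\cos b)+y,\\
\dot y&=-\omega y .
\end{aligned}
\end{equation}
All trajectories are bounded, and $0_X=(5\pi/6,\pi)$ is hyperbolic and AGAS for the unforced outer subsystem. If $\omega>2$, the gap condition holds at rate $\omega$ and the cascade is AGAS. If $\omega\le2$, the gap condition fails, and the trajectories from a nonempty open set do not converge.
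\end{theorem}

\begin{remark}\label{rem:inner}
Exponential convergence of the inner subsystem cannot simply be omitted either. On $\mathbb S^1\times\R$, consider
\[
\dot\theta=(1-\cos\theta-2y^2)\sin\theta,\qquad \dot y=-y^3 .
\]
For the unforced outer subsystem, $\pi$ is AGAS and the chain recurrent set is $\{0,\pi\}$, so the gap condition holds at every rate. However, where $0<\theta=y<1$ we have $\dot\theta\le-\frac32y^2\sin y<\dot y$. The open set $\{0<\theta<y<1\}$ is therefore forward invariant, and its trajectories converge to $(0,0)$.
\end{remark}

\section{Application of the Results}\label{sec:app}

We return to \eqref{example}. The critical points of $V$ solve $\cos\theta_1=\cos\theta_2=\cos(\theta_1+\theta_2)$. They are the origin, where $V$ and its Hessian vanish, the maximum $(2\pi/3,2\pi/3)$, and the nondegenerate minimum $0_X=(-2\pi/3,-2\pi/3)$. The unforced system is the gradient flow of $V$ for a flat metric. Hence every trajectory converges to one of these three points, and they form the chain recurrent set \cite[Fact~2]{WKK}. By Remark~\ref{rem:contains}, the gap condition holds at every rate.

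We check that $0_X$ is AGAS by a divergence argument in the spirit of \cite{Rantzer}. The set $S=\mathbb T^2\setminus\B(0_X)$ is compact and invariant. Since $V$ decreases along nonconstant trajectories, $V>0$ on $S$ except at the origin. Direct computation gives $\operatorname{div}f_0=2V$, so
\[
0=\frac{d}{dt}\Big|_{t=0}\vol\Theta^t(S)=\int_S2V .
\]
Thus $S$ is null. The lower equilibrium of the damped pendulum is hyperbolic and AGAS, and trajectories over its basin are bounded because the torus is compact. By Theorem~\ref{thm:gap}, the cascade \eqref{example} is AGAS and locally exponentially stable for every admissible $h$.

\section{Discussion}\label{sec:disc}

The argument of \cite{WKK} uses the local structure of each undesired limit set to show that it attracts a null set. Proposition~\ref{transfer} instead inherits that information from the unforced subsystem, however it was established there. This is why degenerate limit sets can be admitted.

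For bounded trajectories and a hyperbolic inner equilibrium, Theorem~\ref{thm:char} shows that a cascade of AGAS subsystems can fail only through a non-null set of irregular trajectories. Observable failure of Lyapunov exponents to exist is known near attracting saddle connections and homoclinic tangencies \cite{OttYorke,Kiriki}. It is also known that a vanishing input can carry a trajectory around a cycle of equilibria forever \cite{Thieme}. In Theorem~\ref{thm:sharp} this happens for an open set of trajectories, even though the unforced system is AGAS.

The results have limits. The conditions of Theorem~\ref{thm:char} are exact, but they concern trajectories of the interconnection. The gap condition is compositional, but it is not necessary for each particular cascade: deleting $y$ from the first two equations of \eqref{counter} gives an AGAS product for every $\omega$. We do not claim that the constant $1/2$ in Theorem~\ref{thm:char}(c) is optimal. We also leave open the general case of nonanalytic gradient-like systems with continua of degenerate equilibria.

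\section{Conclusion}\label{sec:concl}

For $C^2$ cascades of AGAS subsystems with a hyperbolic inner equilibrium, almost global asymptotic stability is equivalent to boundedness and Lyapunov regularity of almost every trajectory. Given bounded trajectories, it follows from one spectral gap in $(-\omega,0)$ over each recurrent continuum of the unforced outer subsystem. This criterion can be iterated along an upper triangular system, and an explicit example on the torus attains its threshold.

\section*{Appendix A. Regularity, Gaps, and Green Functions}

In the appendices, $C$ denotes positive constants that may change from line to line.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Choose $\eta>0$ with $\tau:=\sigma+(d+2)\eta<\omega/2$. Choose a basis $(e_i)$ that attains the infimum defining $\sigma$ to within $\eta$. Put $\chi_i=\chi(e_i)$ and $e_i(t)=U(t,0)e_i$, and let $(e_i^*(t))$ be the dual basis. Then
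\[
|e_i(t)|\le Ce^{(\chi_i+\eta)t},\qquad |\det U(t,0)|\ge C^{-1}e^{(\sum_l\chi_l-\sigma-2\eta)t}.
\]
By Cramer's rule and Hadamard's inequality,
\[
|e_i^*(t)|\le C\,\frac{\prod_{l\ne i}|e_l(t)|}{|\det U(t,0)|}\le Ce^{(-\chi_i-\eta+\tau)t}.
\]
The $i$th term of $U(k,j)=\sum_ie_i(k)\otimes e_i^*(j)$ thus has norm at most $Ce^{(\chi_i+\eta)(k-j)+\tau j}$.

Let $\gamma=\omega/2$, and let $P$ project onto the span of the $e_i$ with $\chi_i+\eta\le-\gamma$, along the span of the others. Every term that appears in $G(k,j)$ satisfies $(\chi_i+\eta)(k-j)\le-\gamma(k-j)$. Hence \eqref{green} holds with $\beta=\gamma+\tau<2\gamma=\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $c$ be any gap of $\Lambda$, with splitting $E\oplus F$. We use invariant cones to find a projection $P$, of the same rank as $E$, such that
\begin{equation}\label{dichotomy}
\|G(k,j)\|\le Ce^{c(k-j)}\qquad(k,j\ge0).
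\end{equation}
Extend the splitting continuously to a neighborhood of $\Lambda$, and use the norm $\|v\|=\max\{|v_E|,|v_F|\}$ there. Choose an integer $T\ge1$ such that, over $\Lambda$, the map $e^{-cT}D\Theta^T$ contracts $E$ and expands $F$ by a factor of at least $5$. Put $B_n=e^{-cT}U((n+1)T,nT)$. The trajectory approaches $\Lambda\times\{0_Y\}$, so by continuity and compactness there is $n_0$ such that, for $n\ge n_0$,
\[
|(B_nv)_E|\le\tfrac12\|v\|,\qquad |(B_nv)_F|\ge3|v_F|-\|v\| .
\]
In particular, $|v_F|\ge|v_E|$ implies $\|B_nv\|\ge2\|v\|$ and $|(B_nv)_E|\le\frac14|(B_nv)_F|$. Let $R_n$ be the image of $F_{x(n_0T)}$ at time $nT$. On $R_n$ we then have $|v_E|\le\frac14|v_F|$ and $\|B_nv\|\ge2\|v\|$.

The same implication shows that the preimages of $E_{x(lT)}$ at the times $nT$, $n_0\le n\le l$, lie in the cone $|v_F|\le|v_E|$. Let $S_{n_0}$ be a limit point in the Grassmannian, as $l\to\infty$, of these preimages at time $n_0T$. All its forward images $S_n$ lie in that cone, so $\|B_nv\|\le\frac12\|v\|$ on $S_n$.

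If $v=s+r$ with $s\in S_n$ and $r\in R_n$, then $\|s\|\le\|v\|+\frac14\|r\|$ and $\|r\|\le\|v\|+\|s\|$. Hence $\|s\|\le\frac53\|v\|$. Counting dimensions, $S_n$ and $R_n$ are complementary, with uniformly bounded projections. Transport the projection onto $S_{n_0}$ along $R_{n_0}$ back to time $0$ to obtain $P$. This gives \eqref{dichotomy} when $k,j\ge n_0T$ are multiples of $T$. The remaining cases follow because $U(t,s)$ is uniformly bounded for $|t-s|\le(n_0+1)T$.

If $c\in(-\omega,0)$, then \eqref{dichotomy} is \eqref{green} with $\gamma=\beta=-c$. This proves the first claim.

Now let $\Lambda$ be an equilibrium whose eigenvalues have real parts $a_1\le\dots\le a_d$. For small $\eta>0$, each $a_i+\eta$ is a gap for which $E$ has rank at least $i$. By \eqref{dichotomy} with $j=0$, we have $\chi\le a_i+\eta$ on a subspace of dimension at least $i$. We can therefore choose a basis inductively with $\chi(e_i)\le a_i+\eta$. Liouville's formula gives $t^{-1}\log|\det U(t,0)|\to\sum_ia_i$. Thus $\sigma\le d\eta$ for all small $\eta$, and $\sigma=0$.
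\end{proof}

\section*{Appendix B. A Cascade with an Exact Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The equations are invariant under translation of $(a,b)$ by $(\pi,\pm\pi)$, so they define a system on $X\times\R$. Its trajectories are clearly bounded.

\step{1}{The point $0_X$ is hyperbolic and AGAS for the unforced system.}

The grid lines $a\in\pi\mathbb Z$ and $b\in\pi\mathbb Z$ are invariant. On the torus they carry four equilibria. At $(0,0)$ and $(\pi,0)$ the Jacobians are $\operatorname{diag}(0,-2)$ and $\operatorname{diag}(-2,0)$. At $(a,\pi)$ with $a\in\{\pi/6,5\pi/6\}$, the Jacobian is
\[
\operatorname{diag}\big(\cos a\,(1+\cos a),\ \cos a\,(1-\cos a)\big).
\]
In particular, $0_X$ is a hyperbolic sink.

The complement of the grid consists of the square $(0,\pi)^2$ and its image under $b\mapsto-b$. This reflection is a symmetry of the unforced system and fixes $0_X$, so it suffices to treat $(0,\pi)^2$. There $\dot b$ has the sign of $-\cos a$, and $\dot a>0$ on the line $a=\pi/2$. Each trajectory thus crosses that line at most once, and $b$ is eventually monotone. Its limit cannot lie in $(0,\pi)$. If it did, $\dot b$ would vanish on the limit set, which would then be an invariant subset of $a=\pi/2$.

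If the trajectory stayed in $a<\pi/2$, then $b\to0$. Eventually $a$ would increase, with $\dot a$ bounded away from zero, which is impossible. Hence eventually $a>\pi/2$, and $b\to\pi$. The trajectory cannot converge to $(\pi,\pi)$, since $\dot a<0$ in the square near that corner. Its limit set therefore contains a point $(a,\pi)$ with $\pi/2\le a<\pi$. On this edge $\dot a=\sin a\,(2\sin a-1)(1+\cos a)$, so that point lies in the open set $\B(0_X)$. Thus every trajectory off the grid converges to $0_X$.

\step{2}{If $\omega>2$, the gap condition holds and the cascade is AGAS.}

Every unforced trajectory, on or off the grid, converges to an equilibrium. By Poincar\'e recurrence, all invariant probability measures are supported on the four equilibria. Let $\psi(x)$ be the least eigenvalue of the symmetric part of $Df_0(x)$. This function is continuous, and $\psi\ge-2$ at the equilibria by Step~1. Hence
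\[
\liminf_{t\to\infty}\ \min_{x\in X}\frac1t\int_0^t\psi(\Theta^s(x))\,ds\ge-2,
\]
since otherwise a limit of time averages would be an invariant probability measure with $\int\psi<-2$. As $|D\Theta^t(x)v|\ge\exp\big(\int_0^t\psi(\Theta^s(x))\,ds\big)|v|$, we obtain $\|D\Theta^{-t}\|\le C_\ell e^{\ell t}$ for every $\ell>2$. Proposition~\ref{prop:classes}(iii) and Theorem~\ref{thm:gap} apply.

\step{3}{If $\omega\le2$, an open set of trajectories does not converge, and the gap condition fails.}

Lift to the plane, and consider the staircase with successive corners $p_0,q_0,p_1,q_1,\dots$, where $p_j=(j\pi,j\pi)$ and $q_j=((j+1)\pi,j\pi)$. Use coordinates $(u,v)=(a,b)-p_j$ at $p_j$, and $(v,u)=(a,b)-q_j$ at $q_j$. In both cases, the coordinates at the next corner are $(u',v')=(v,u-\pi)$. The equations take the form
\[
\dot u=\mu(u,v)u+y,\qquad \dot v=-\lambda(u,v)v+y,
\]
where, with $w=\cos u\cos v$,
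\begin{align*}
\mu&=\tfrac{\sin u}{u}(\cos v+2\sin u)(1-w),&\lambda&=\tfrac{\sin v}{v}\cos u\,(1+w)&&\text{at }p_j,\\
\mu&=\tfrac{\sin u}{u}\cos v\,(1-w),&\lambda&=\tfrac{\sin v}{v}(\cos u-2\sin v)(1+w)&&\text{at }q_j.
\end{align*}
These functions are smooth and bounded, and $\mu(u,0)>0$ for $0<u<\pi$. Fix $\delta\in(0,1)$ so small that, on the box $|u|,|v|\le\delta$,
\begin{equation}\label{box}
\tfrac14(u^2+v^2)\le\mu\le u^2+v^2,\qquad \lambda\ge1,\qquad \lambda\ge2-C(u^2+|v|).
\end{equation}
Define the \emph{entrance} of a corner to be
\[
\{v=-\delta,\ \ 0<y<\eta,\ \ 0<u<y^{3/4}\}.
\]
We claim that, for small $\eta>0$, each trajectory starting in one entrance reaches the next. Let $y_0$ be its initial value of $y$, and put $\varepsilon=y_0^{3/4}$. The positive constants $c,C$ below may depend on $\delta$ and $\omega$, but not on $\eta$ or the initial point.

\emph{Time spent in the box.} For $\eta<\delta$, the trajectory cannot leave through $v=\pm\delta$. Since $\dot u\ge u^3/4$, it reaches $u=\delta$ at a finite time $T$, and $u(t)^{-2}\ge\delta^{-2}+(T-t)/2$ on $[0,T]$. Also $\frac{d}{dt}|v|\le-|v|+y$ almost everywhere on this interval. Therefore
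\begin{equation}\label{integrals}
\int_0^Tu^2\,dt\le2\log(1+T),\qquad \int_0^T|v|\,dt\le C .
\end{equation}
The function $\hat u=(u+y/\omega)\exp(-\int_0^tv^2)$ satisfies $\hat u(0)\le C\varepsilon$, $u\le C\hat u$, and $\frac{d}{dt}\hat u\le C\hat u^3$, by \eqref{box} and \eqref{integrals}. Hence $u\le C\varepsilon$ for $t\le\min\{T,T_0\}$, where $T_0=c\varepsilon^{-2}=cy_0^{-3/2}$. For small $\eta$ we have $C\varepsilon<\delta$, and so $T\ge T_0$.

\emph{The input changes the sign of $v$.} The ratio $z=v/y$ satisfies $\dot z=(\omega-\lambda)z+1$. With $I(t)=\int_0^t(\omega-\lambda)\,ds$, this gives
\begin{equation}\label{ratio}
z(T)=e^{I(T)}\Big(-\frac{\delta}{y_0}+\int_0^Te^{-I(s)}\,ds\Big).
\end{equation}
Because $\omega\le2$, we have $\dot I\le C(u^2+|v|)$. Thus $I\le C$ on $[0,T_0]$, and the integral in \eqref{ratio} is at least $cy_0^{-3/2}$. This exceeds $\delta/y_0$ for small $\eta$. By \eqref{integrals}, also $I(T)-I(s)\le C+C\log(1+T)$ for $0\le s\le T$. Consequently,
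\[
0<z(T)\le C(1+T)^C .
\]

\emph{Passage to the next corner.} We have $0<v(T)\le C(1+T)^Ce^{-\omega T}y_0\le C\eta$. So the state at time $T$ is within $C\eta$ of $(u,v,y)=(\delta,0,0)$, whose trajectory crosses $u=\pi-\delta$ transversally. By continuous dependence, for small $\eta$ our trajectory reaches $u=\pi-\delta$ at a time $T'\in[T,T+C]$. On $[T,T']$, the equation for $z$ keeps $z$ positive and at most $C(1+T)^C$. At time $T'$, therefore,
\[
0<\frac{v}{y^{3/4}}=zy^{1/4}\le C(1+T)^Ce^{-\omega T/4}\eta^{1/4}\le C\eta^{1/4}<1
\]
for small $\eta$. In the coordinates $(u',v')$, this point lies in the next entrance, which proves the claim.

Each passage takes time at least $c\eta^{-3/2}$. On the torus, the trajectory thus alternates forever between two entrances with disjoint closures, and it does not converge. An entrance is an open subset of a plane transverse to the flow, so these trajectories fill a set with nonempty interior. The cascade is not AGAS, and by Step~1 and Theorem~\ref{thm:gap} the gap condition fails at rate $\omega$.
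\end{proof}

\end{document}
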